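# The exponent of $k$-local search in influence diagrams with a bounded number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exhaustive step of $k$-local search in a limited memory influence diagram with $n$ binary action variables examines about $n^k$ strategies. Mauá and Cozman showed that this step is W[1]-hard when state variables may take arbitrarily many values. We study how much can be saved when they take boundedly many. Assuming the Strong Exponential Time Hypothesis, we prove that for every $\epsilon>0$ there is a constant $c$ such that, for every $k\ge2$, the step cannot be performed in time $O(n^{(1-\epsilon)k})$ on chain-like diagrams with $c$ states. The constant depends on neither $n$ nor $k$. Conversely, for fixed $c\ge3$ and $k$, the step can be performed on such diagrams with $O(n^{(1-1/\lceil c/2\rceil)k+2})$ arithmetic operations. Under the same hypothesis, we also rule out exact solution in time $2^{(1-\epsilon)n}$ for chains with $K^{\log^* n}$ states, where $K$ depends only on $\epsilon$.

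*Keywords:* Influence diagrams; Local search; Parameterized complexity; Fine-grained complexity

## 1. Introduction

Limited memory influence diagrams (LIMIDs) describe decision problems in which agents need not remember or share their observations [9]. Optimal strategies are hard to compute, so one commonly improves a strategy by changing at most $k$ of its policies at a time. With $n$ parentless binary action variables, an exhaustive step of this search evaluates $\Theta(n^k)$ strategies.

Mauá and Cozman [11] proved that deciding whether such a step can succeed is W[1]-hard, already on chain-like diagrams. They then used dominance pruning to speed up the search over a chosen set of $k$ action variables. Their hardness result leaves room for large improvements. It is compatible with a running time of $n^{k/2}$, and it uses one state for each clause of a formula, whereas variables in applications tend to have few values. Bounding the cardinalities does change the problem: together with bounded treewidth, it yields a fully polynomial additive approximation scheme [11]. Exact solution remains NP-hard [12,13], but those proofs start from the partition problem, which can be solved in roughly the square root of the brute-force time [6].

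In this paper we show that, under the Strong Exponential Time Hypothesis (SETH), no fixed fraction of the exponent can be saved on all diagrams of bounded treewidth and cardinality. For every $\epsilon>0$, one constant number of states rules out time $O(n^{(1-\epsilon)k})$ for all $k\ge2$ simultaneously. The bound applies both to the whole $k$-neighborhood and to the subproblem that dominance pruning addresses.

The closest earlier results come from fine-grained complexity. Pătraşcu and Williams [14] obtained lower bounds of the form $n^{k-\epsilon}$ by splitting the variables of a formula into $k$ blocks. We use the same splitting, but its direct translation into a LIMID again needs a state for each clause. Williams [17] and Chen [4] used Chinese remaindering to prove that maximizing an inner product over two lists of integer vectors requires nearly quadratic time under SETH, in Chen's case in dimension $2^{O(\log^* n)}$. Saha, Xu and Ye [15] used number fields to reach every superconstant dimension. We borrow both ideas and prove the versions that we need.

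Hardness for two arbitrary lists does not settle our question. A $k$-neighborhood can be split into pairs of lists of about $n^{k/2}$ vectors, but these vectors are all generated by $O(n)$ small matrices. Extending the two-list encodings directly to $k$ lists multiplies $k$ encoded numbers, which makes the dimension grow with $k$. Our main step is an encoding in which the $k$ blocks are only *added*, after which one polynomial, independent of $k$, is applied to the sum.

We begin with definitions (Section 2). We then construct the encoding (Section 3) and derive the lower bound for local search (Section 4). A variant gives a lower bound for solving chains with binary actions exactly, with a number of states that grows extremely slowly (Section 5). Finally, we show that geometric range searching saves a positive fraction of the exponent for each fixed treewidth and cardinality (Section 6).

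## 2. Limited memory influence diagrams

A LIMID is a directed acyclic graph over state, action and value variables. Each state variable has a conditional probability table, and each value variable has a utility table. As in [11], we consider diagrams with a single value variable, utilities in $[0,1]$ and parentless action variables. A strategy $\delta$ is then an assignment of values to the action variables, and $E(U|\delta)$ denotes its expected utility. Treewidth refers to the moral graph. All numbers are rational, $b$ is the bit size of the input, and logarithms are to base two.

A *chain with $c$ states* has state variables $S_0,\dots,S_n$, each with at most $c$ values, and action variables $D_1,\dots,D_n$. It is specified by $P(S_0)$, the tables $P(S_i|S_{i-1},D_i)$ and a utility $U(S_n)$. Chains are polytrees of treewidth two. They are the diagrams used in the hardness proof of [11].

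### 2.1. Decision problems

A $k$-neighbor of $\delta$ is a strategy that differs from $\delta$ on at most $k$ action variables. We study two problems from [11].

**$k$-Policy Improvement ($k$PI)**
*Input:* A LIMID and a strategy $\delta$
*Question:* Does some $k$-neighbor of $\delta$ have larger expected utility than $\delta$?

**Decide Maximum Expected Utility (DMEU)**
*Input:* A LIMID and a rational threshold
*Question:* Does the expected utility of some strategy reach the threshold?

### 2.2. The hypothesis

A *$(q,\Delta)$-formula* on $N$ variables is a CNF formula with at most $\Delta N$ clauses, each of exactly $q$ literals. Literals and clauses may be repeated. By the sparsification lemma [8], SETH [7] is equivalent to the following statement.

> For every $\epsilon>0$ there are integers $q\ge3$ and $\Delta$ such that satisfiability of $(q,\Delta)$-formulas cannot be decided in time $O(2^{(1-\epsilon)N})$.

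All our reductions are deterministic.

## 3. Encoding satisfiability by sums of integers

For $\ell\ge2$ and an $\ell\times q$ array $X$ with entries in a commutative ring, define

$$F(X)=\sum_{j=1}^{\ell}\prod_{r=1}^{q}X_{jr}.$$

Our goal is to represent a truth assignment by a sum $X$ of $k$ integer arrays, so that $F(X)$ has few bits and yet determines whether the formula is satisfied.

### 3.1. Packings

Let $u=(u_{jr})$ be an $\ell\times q$ array of vectors in $\{0,1\}^g$. Its *count vector* has coordinates

$$\sum_{j=1}^{\ell}\prod_{r=1}^{q}u_{jr}[t],\qquad t=1,\dots,g.$$

Suppose that $\ell g$ clauses are indexed by pairs $(j,t)$, and that $u_{jr}[t]=1$ exactly when the $r$th literal of clause $(j,t)$ is false. Then all the clauses are satisfied if and only if the count vector is zero.

**Definition 1.** A *packing of length $g$* is a map $\phi$ from $\{0,1\}^g$ to the nonnegative integers such that any two arrays $u,u'$ with $F(\phi(u))=F(\phi(u'))$ have the same count vector. Here $\phi$ is applied to each entry of the array.

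**Example 1.** For $g=\ell=2$, let $\phi(z)=4z[1]+9z[2]$. Then $\phi(z)\equiv z[1]\pmod 3$ and $\phi(z)\equiv z[2]\pmod 4$. The two counts are the remainders of $F(\phi(u))$ modulo 3 and 4.

For general $g$, this method needs $g$ coprime moduli and hence $\Omega(g\log g)$ bits. Number fields remove the logarithmic factor, because they can have many prime ideals of the same small norm. This idea is used for codes in [5] and for inner products in [15]. We rely on two published results.

**Fact 1** (Class field towers with a split prime; see [16]). *There are a prime $p$ and a constant $R\ge1$ such that, for every $D=2^i$ with $i\ge1$, some totally real number field of degree $D$ has discriminant at most $R^D$ and has $p$ completely split.*

Indeed, take a real quadratic field in which $p$ splits and sufficiently many primes ramify. By the Golod–Shafarevich criterion, it has an infinite, totally real, unramified pro-2 extension in which the primes above $p$ split completely. This extension has subextensions of every degree that is a power of two, and they all have the same root discriminant.

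**Fact 2** (Banaszczyk [2]). *For a full-rank lattice in $\mathbb R^D$, the Euclidean covering radius times the length of a shortest nonzero vector of the dual lattice is at most $D/2$.*

**Lemma 1.** *For every $q$ there is an integer $C$ such that, for all $\ell\ge2$ and $g\ge1$, some packing of length $g$ has all its values below $\ell^{Cg}$.*

**Proof.** Take a field from Fact 1 with $g\le D\le2g$, and let $\mathcal O$ be its ring of integers. The $D$ real embeddings $\sigma$ make $\mathcal O$ a lattice in $\mathbb R^D$, with $\|\alpha\|^2=\sum_\sigma\sigma(\alpha)^2$. Write $\mathrm{Nm}(\alpha)=\prod_\sigma\sigma(\alpha)$.

We first recall a bound on the covering radius (cf. [3]). The dual lattice is the inverse different, so its nonzero elements $\xi$ satisfy $|\mathrm{Nm}(\xi)|\ge R^{-D}$. The inequality of arithmetic and geometric means gives $\|\xi\|\ge\sqrt D/R$. By Fact 2, the covering radius of $\mathcal O$ is at most $R\sqrt D/2$.

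Since $p$ splits completely, $p\mathcal O=\mathfrak p_1\cdots\mathfrak p_D$ with distinct prime ideals, and $\mathcal O/\mathfrak p_t^a\cong\mathbb Z/p^a\mathbb Z$ for all $t$ and $a\ge1$. Let $s$ be least with $p^s>\ell$, and put $A=pR\ell$. For each $z\in\{0,1\}^g$, the Chinese remainder theorem gives $\alpha_z\in\mathcal O$ with

$$\alpha_z\equiv z[t]\pmod{\mathfrak p_t^s},\qquad t=1,\dots,g. \tag{1}$$

Subtracting a nearest point of $p^s\mathcal O$ preserves (1). Since $p^s\le p\ell$, we may therefore assume that $\|\alpha_z\|\le A\sqrt D$.

Consider two arrays $u,u'$, and put

$$\beta=\sum_j\prod_r\alpha_{u_{jr}},\qquad \beta'=\sum_j\prod_r\alpha_{u'_{jr}}.$$

Let $\mu_\sigma$ be the maximum of $|\sigma(\alpha)|$ over the $2\ell q$ factors $\alpha$ that occur here. Then

$$\sum_\sigma\mu_\sigma^2\le2\ell qA^2D,\qquad |\sigma(\beta-\beta')|\le2\ell\mu_\sigma^q.$$

Applying the inequality of means to the numbers $\mu_\sigma^2$ yields

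$$|\mathrm{Nm}(\beta-\beta')|\le B^D,\qquad\text{where } B=2\ell\,(2\ell qA^2)^{q/2}. \tag{2}$$

Let $a$ be least with $p^a>B^D$. Define $\phi(z)$ to be the integer in $[0,p^a)$ that is congruent to $\alpha_z$ modulo $\mathfrak p_1^a$.

Suppose that $F(\phi(u))=F(\phi(u'))$. Then $\beta-\beta'\in\mathfrak p_1^a$, so its norm is divisible by $p^a$. By (2) the norm is zero, and hence $\beta=\beta'$. By (1), the count vectors of $u$ and $u'$ agree modulo $p^s$. Their coordinates lie in $[0,\ell]$, so they are equal. Thus $\phi$ is a packing.

Finally, $p^a\le pB^{2g}\le\ell^{Cg}$ for a constant $C$ that depends only on $q$. □

We use Lemma 1 only for $g$ logarithmic in the size of the formula. A packing can then be found by enumeration, and no number field has to be constructed.

### 3.2. From formulas to sums

The important feature of the next result is that $\ell$ is chosen before $k$.

**Theorem 1.** *For all $q,\Delta$ and $\eta>0$ there is an $\ell$ such that the following holds for every fixed $k\ge2$ and all sufficiently large $N$. From a $(q,\Delta)$-formula on $N$ variables one can compute, in time $(2^{N/k}+2^{\eta N})2^{o(N)}$,*

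(i) *an integer $M$ such that $W=\ell(kM)^q$ is at most $2^{\eta N}$;*

(ii) *lists $L_1,\dots,L_k$, each of $2^{\lceil N/k\rceil}$ arrays in $\{0,\dots,M-1\}^{\ell\times q}$;*

(iii) *a set $T\subseteq\{0,\dots,W-1\}$;*

*such that the formula is satisfiable if and only if $F(v_1+\dots+v_k)\in T$ for some $v_1\in L_1,\dots,v_k\in L_k$.*

**Proof.** Take $C$ from Lemma 1 and choose $\ell\ge2$ so that

$$q(Cq+5)\Delta\,\frac{\log\ell}{\ell}\le\frac\eta2. \tag{3}$$

*The packing.* Let $g=\lfloor(\log N)/2\rfloor$. There are $2^{O(\sqrt N\log N)}$ maps from $\{0,1\}^g$ to $\{0,\dots,\ell^{Cg}-1\}$. Each can be tested against Definition 1 in polynomial time, since there are only $2^{g\ell q}=N^{O(1)}$ arrays. We thus find a packing $\phi$ in time $2^{o(N)}$. We also tabulate the set $T_0$ of values $F(\phi(u))$ over arrays $u$ with count vector zero.

*Grouping the clauses.* Add unused variables and split the variables into $k$ blocks of size $\lceil N/k\rceil$. The *type* of a clause is the sequence of blocks that contain its $q$ literals. Divide the clauses of each type into *bundles* of $g$ clauses, completing the last bundle of each type by repetition. There are at most $\Delta N/g+k^q$ bundles. Divide them into $G$ *groups* of $\ell$ bundles, again completing by repetition. Then

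$$G\le\frac{\Delta N}{g\ell}+k^q+1. \tag{4}$$

Given a truth assignment, let $u^h_{jr}\in\{0,1\}^g$ indicate which clauses in bundle $j$ of group $h$ have a false $r$th literal. All clauses of a bundle have the same type. Consequently $u^h_{jr}$ depends on a single block, which we call the *owner* of $(h,j,r)$. By Definition 1, the assignment satisfies the formula exactly when $F(\phi(u^h))\in T_0$ for every $h$.

*The lists.* For any positive integers $L$ and $G$ there are pairwise coprime integers

$$P_1,\dots,P_G\in(L,\,2G^2L]. \tag{5}$$

To see this, let $P_h$ be the least power of the $h$th prime that exceeds $L$, and recall that the $h$th prime is at most $2h^2$. Apply (5) with $L=\ell^{Cqg+1}$, which exceeds every value $F(\phi(u))$, and put $M=\prod_hP_h$.

For each assignment $x_i$ to block $i$, define an array $v_i(x_i)$ with entries in $\{0,\dots,M-1\}$ by requiring, for every $h$,

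$$v_i(x_i)_{jr}\equiv\begin{cases}\phi(u^h_{jr})&\text{if block $i$ owns }(h,j,r),\\0&\text{otherwise}\end{cases}\pmod{P_h}.$$

These arrays form the list $L_i$. Let $T$ consist of the integers $\tau\in[0,W)$ whose remainder modulo each $P_h$ belongs to $T_0$.

*Correctness.* Fix an assignment $(x_1,\dots,x_k)$ and put $X=\sum_iv_i(x_i)$. The entries of $X$ are below $kM$, so $0\le F(X)<W$. Every triple has exactly one owner, and hence $X_{jr}\equiv\phi(u^h_{jr})\pmod{P_h}$. Since $P_h>L$, the remainder of $F(X)$ modulo $P_h$ is exactly $F(\phi(u^h))$. Thus $F(X)\in T$ if and only if the assignment is satisfying.

*Size.* For large $N$ we have $g\ge6$ and $G\le N\le2^{2g+2}$. Therefore

$$\log P_h\le5+4g+(Cqg+1)\log\ell\le(Cq+5)\,g\log\ell.$$

Together with (3) and (4), this gives

$$\log W\le\log\ell+q\log k+qG(Cq+5)\,g\log\ell\le\frac{\eta N}{2}+O(\log N).$$

Only the last term depends on $k$, and (i) follows for large $N$. Each array is computed, and each candidate $\tau$ is tested, in time polynomial in $N$. □

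## 4. The complexity of local search with few states

A chain cannot store the sum $v_1+\dots+v_k$ in its state. It can, however, store the sum in the *distribution* of its state.

**Lemma 2.** *Let $L_1,\dots,L_k$ be lists of $m$ arrays in $\{0,\dots,M-1\}^{\ell\times q}$, let $W=\ell(kM)^q$, and let $\tau\in\{0,\dots,W-1\}$. There is a chain with $\ell^29^q$ states and $k$ action variables, the $i$th of which selects an entry $v_i$ of $L_i$, such that*

$$E(U|v_1,\dots,v_k)=\frac12-\frac{\bigl(F(v_1+\dots+v_k)-\tau\bigr)^2}{2W^2}. \tag{6}$$

*Its numbers have denominators at most $2W^2$. For fixed $q$, it can be built in time $km\cdot\mathrm{poly}(\ell,\log W,\log m)$.*

**Proof.** A *probe* consists of an index $j\in\{1,\dots,\ell\}$ and $q$ registers with values in $\{\text{waiting},0,1\}$. Initially $j$ is uniform and all registers are waiting. The index never changes, and neither does a register that has stopped waiting.

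At step $i$, each waiting register $r$ independently stops waiting with probability $1/(k-i+1)$. If it stops, it takes value 1 with probability $(v_i)_{jr}/M$, and value 0 otherwise.

The step at which a register stops is uniform on $\{1,\dots,k\}$. Put $X=\sum_iv_i$. Given $j$, the registers are independent, and register $r$ ends at 1 with probability $X_{jr}/(kM)$. If $Z$ indicates that all registers end at 1, then

$$E(Z)=\frac1\ell\sum_j\prod_r\frac{X_{jr}}{kM}=\frac{F(X)}W.$$

The state of the chain is a pair of independent probes, with indicators $Z$ and $Z'$. This gives $(\ell3^q)^2$ states. Define

$$U=\frac12-\frac12\Bigl(Z-\frac\tau W\Bigr)\Bigl(Z'-\frac\tau W\Bigr).$$

Then $0\le U\le1$, and independence gives (6). Each transition probability is a product of at most $2q$ fractions with denominators at most $kM$. The remaining claims follow. □

We next replace each choice among $m$ values by a single flip among $m$ binary actions.

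**Lemma 3.** *Consider a chain with $c_0$ states and $k$ action variables of $m$ values each, and let $\theta\in[0,1]$. There is a chain with $2c_0+1$ states and $km$ binary action variables, divided into $k$ phases of length $m$, with the following properties.*

(i) *A strategy with exactly one 1 in each phase, at positions $a_1,\dots,a_k$, has the expected utility of $(a_1,\dots,a_k)$ in the original chain.*

(ii) *Every other strategy has expected utility $\theta$.*

*Its tables contain only $0$, $1$, $\theta$ and numbers from the original tables.*

**Proof.** The states are the pairs $(s,f)$, where $s$ is an original state and $f\in\{0,1\}$, together with an absorbing state $\bot$. Initially $f=0$ and $s$ has its original distribution.

At position $a$ of phase $i$, action 0 leaves the state unchanged. Action 1 sends $(s,1)$ to $\bot$, and sends $(s,0)$ to $(s',1)$ with probability $P(S_i=s'|S_{i-1}=s,D_i=a)$. The last transition of each phase is composed with the map that sends $(s,1)$ to $(s,0)$ and $(s,0)$ to $\bot$. The utility of $(s,f)$ is $U(s)$, and that of $\bot$ is $\theta$.

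A phase with exactly one 1 performs the corresponding original transition. Any other phase leads to $\bot$ with probability one. □

We can now prove the main result.

**Theorem 2.** *Assume SETH. For every $\epsilon\in(0,1/2]$ there is an integer $c$ such that both of the following hold for every $k\ge2$.*

(i) *$k$PI cannot be solved in time $O(n^{(1-\epsilon)k})$ on chains with $c$ states and $n$ binary action variables. This holds even if all denominators are at most $n^{\epsilon k}$, and the given strategy is promised either to be globally optimal or to have a $k$-neighbor that is better by at least $n^{-\epsilon k}$.*

(ii) *DMEU cannot be solved in time $O(m^{(1-\epsilon)k})$ on chains with $c$ states and $k$ action variables of $m$ values each, even if all denominators are at most $m^{\epsilon k}$.*

**Proof.** Choose $q$ and $\Delta$ so that satisfiability of $(q,\Delta)$-formulas cannot be decided in time $O(2^{(1-\epsilon/2)N})$. Take $\ell$ from Theorem 1 with $\eta=\epsilon/4$, and set

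$$c=2\ell^29^q+1.$$

This number depends only on $\epsilon$.

Now fix $k\ge2$ and apply Theorem 1 to a given formula. Put $m=2^{\lceil N/k\rceil}$ and $n=km$. Then $2^N\le m^k\le n^k=O(2^N)$, and for large $N$,

$$4W^2\le2^{\epsilon N}\le m^{\epsilon k}\le n^{\epsilon k}. \tag{7}$$

For each $\tau\in T$, build the chain of Lemma 2, and let $\theta=1/2-1/(4W^2)$. By (6), a strategy with $F(\sum_iv_i)=\tau$ has expected utility $\theta+1/(4W^2)$. Every other strategy has expected utility at most $\theta-1/(4W^2)$. The formula is therefore satisfiable exactly when one of these $|T|$ instances of DMEU, with threshold $\theta$, is positive.

To obtain instances of $k$PI, apply Lemma 3 to each chain and let $\delta$ be the all-zero strategy, whose expected utility is $\theta$. If the DMEU instance is positive, some $k$-neighbor improves on $\delta$ by $1/(4W^2)$. Otherwise $\delta$ is globally optimal. By (7), all the stated restrictions hold.

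An algorithm contradicting (i) or (ii) would thus decide satisfiability in time

$$2^{\epsilon N/4+o(N)}\bigl(2^{N/k}+2^{(1-\epsilon)N}\bigr).$$

Since $1/k\le1/2\le1-\epsilon$, this is $O(2^{(1-\epsilon/2)N})$, contrary to the choice of $q$ and $\Delta$. □

Part (ii) concerns the subproblem solved by dominance pruning in [11], where the $k$ variables to be updated have already been chosen. It applies to every exact pruning rule and every elimination order. In the instances of part (i), no $(k-1)$-neighbor improves on $\delta$. Having completed all narrower searches is therefore of no help.

The bound also survives polynomial factors in the input size, and it extends to binary variables.

**Corollary 1.** *Assume SETH. For every $\epsilon\in(0,1)$ there are constants $c$ and $w$ such that, for any function $f$ and constant $\alpha$, $k$PI cannot be solved in time $f(k)\,n^{(1-\epsilon)k}b^\alpha$ on either of the following classes: chains with $c$ states and binary actions; LIMIDs of treewidth at most $w$ whose state and action variables are all binary.*

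**Proof.** Take $c$ from Theorem 2 for $\epsilon/2$, and fix $k\ge\max\{2,4\alpha/\epsilon\}$. The instances of part (i) have size $b=O(n\log n)$, so $b^\alpha=O(n^{\epsilon k/2})$. The stated running time would then be $O(n^{(1-\epsilon/2)k})$, a contradiction.

For the second class, encode each $S_i$ by $\lceil\log c\rceil$ bits and factor its table by the chain rule. The parents of a bit are $D_i$, the bits of $S_{i-1}$ and the earlier bits of $S_i$. Expected utilities are unchanged, the size remains $O(n\log n)$, and the treewidth is at most $2\lceil\log c\rceil$. □

## 5. The complexity of searching all strategies

Theorem 1 uses large blocks of variables, within which an arbitrary packing can be tabulated. To treat the full search over $n$ binary actions, we need blocks of one variable. We therefore require a *linear* packing, that is, one of the form $\phi(z)=\sum_te_tz[t]$ with nonnegative integers $e_t$.

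The next lemma is Chen's recursive construction [4], adapted to $q$ factors and arranged so that it stays linear. Here $\log^*g$ is the number of applications of $x\mapsto\lceil\log x\rceil$ needed to take $g$ to 1.

**Lemma 4.** *Fix $q$. For all $\ell\ge2$ and $g\ge1$ there is a linear packing $\phi$ of length $g$ with values below $2^{H(g)}$, where*

$$H(g)=g\,\lceil\log\ell\rceil\,(2q+12)^{\log^*g}.$$

*The packing can be constructed, and the count vector of $u$ can be decoded from $F(\phi(u))$, in time polynomial in $g$ and $\ell$.*

**Proof.** For $g=1$, take $\phi(z)=z$. For $g\ge2$, let $g'=\lceil\log g\rceil$ and $G=\lceil g/g'\rceil$, so that $Gg'\le2g$. Let $\psi$ be the packing of length $g'$ given by induction. Put $H'=H(g')$, and note that $H'\ge\max\{1,\log\ell,\log G\}$.

Choose moduli as in (5) with $L=\ell2^{qH'}$. Then $\log P_h\le(q+4)H'$. Let $E_h$ be the integer in $[0,P_1\cdots P_G)$ that is 1 modulo $P_h$ and 0 modulo the other moduli. Pad $z$ with zeros, split it into pieces $z^1,\dots,z^G$ of length $g'$, and define

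$$\phi(z)=\sum_{h=1}^GE_h\,\psi(z^h).$$

This map is linear. The remainder of $F(\phi(u))$ modulo $P_h$ is $F(\psi(u^h))$, where $u^h$ is the array of $h$th pieces. The counts can therefore be decoded recursively. Moreover,

$$\phi(z)<G\,2^{(q+4)GH'}\,2^{H'}\le2^{(q+6)GH'}\le2^{H(g)}.$$

The decoding recursion has at most $2^{\log^*g}g$ leaves, and all numbers have polynomial length. □

**Theorem 3.** *Assume SETH. For every $\epsilon\in(0,1)$ there is a constant $K$ such that DMEU cannot be solved in time $2^{(1-\epsilon)n}b^{O(1)}$ on chains with $n$ binary action variables and $K^{\log^*n}$ states.*

**Proof.** Choose $q$ and $\Delta$ as in the proof of Theorem 2. Given a $(q,\Delta)$-formula on $N$ variables, put

$$\ell=(2q+12)^{2\log^*N},\qquad g=\lceil\Delta N/\ell\rceil.$$

Repeat clauses until there are $\ell g$ of them, and index them by pairs $(j,t)$. Take the packing $\phi(z)=\sum_te_tz[t]$ of Lemma 4, and let $M=2^{H(g)}$. For large $N$ we have $g\le N$, and so

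$$H(g)\le(\Delta N/\ell+1)\,\lceil\log\ell\rceil\sqrt\ell=o(N).$$

For a variable $i$ and a truth value $a$, let $v_i(a)_{jr}$ be the sum of those $e_t$ for which the $r$th literal of clause $(j,t)$ involves variable $i$ and is falsified by $a$. These entries are below $M$. For an assignment $x$, linearity gives $\sum_iv_i(x_i)=\phi(u)$, where $u$ records the false literals.

Use Lemma 2 with $k=N$ and $m=2$, so that $W=\ell(NM)^q=2^{o(N)}$. Build one chain for each $\tau<W$ on which the decoder returns the zero vector. The formula is satisfiable if and only if one of these chains has a strategy of expected utility at least $1/2$.

Each chain has $N$ binary actions, size polynomial in $N$, and $\ell^29^q\le K^{\log^*N}$ states, where $K=9^q(2q+12)^4$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\epsilon)N+o(N)}$, a contradiction. □

## 6. Improving on exhaustive search

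The number of states in Theorem 2 depends on $\epsilon$. We now show that every fixed number of states allows some saving. The method is to meet in the middle and compare the two sides by range searching. As is customary for geometric algorithms, in this section we count arithmetic operations and comparisons.

**Fact 3** (Matoušek [10]; see also [1]). *Fix $d\ge2$ and $\zeta>0$, and let $e=\lfloor d/2\rfloor$. For $s\le\mu\le s^e$, a set of $s$ points in $\mathbb R^d$ can be preprocessed with $O(\mu^{1+\zeta})$ operations so that $O(s^{1+\zeta}/\mu^{1/e})$ operations decide whether a query halfspace contains one of the points.*

For $t$ queries, choose $\mu$ to be the point of $[s,s^e]$ nearest to $(st)^{e/(e+1)}$. The total cost is then

$$O\Bigl(\bigl((st)^{e/(e+1)}+s+t\bigr)^{1+\zeta}\Bigr). \tag{8}$$

**Theorem 4.** *Fix $k\ge2$.*

(i) *For fixed $c\ge3$, $k$PI on chains with $c$ states and $n$ binary action variables can be solved with $O(n^{(1-1/\lceil c/2\rceil)k+2})$ operations.*

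(ii) *For fixed $c\ge2$ and $w\ge1$, $k$PI on LIMIDs with $n$ parentless action variables, one value variable, cardinalities at most $c$ and treewidth at most $w$ can be solved with $O(n^{(1-1/(e+1))k}b^2)$ operations, where $e=\lfloor c^{w+1}/2\rfloor$.*

**Proof.** Let $\theta=E(U|\delta)$.

(i) First compute the products of the transition matrices of $\delta$ over all intervals, with $O(n^2)$ operations. For each $i$, list the distributions $x$ of $S_i$ obtained by changing at most $\lceil k/2\rceil$ of the first $i$ actions. Also list the vectors $y=E(U|S_i=\cdot)$ obtained by changing at most $\lfloor k/2\rfloor$ of the remaining actions. Each vector costs a constant number of operations.

Every pair $(x,y)$ represents a $k$-neighbor with expected utility $x\cdot y$, and every $k$-neighbor is represented for some $i$. The points $x$ lie in an affine space of dimension $c-1$, and each $y$ gives a query $x\cdot y>\theta$. Apply (8) with $e=\lfloor(c-1)/2\rfloor$, so that $e+1=\lceil c/2\rceil$. We have $st=O(n^k)$ and $s,t=O(n^{(k+1)/2})$. For small $\zeta$, each $i$ therefore costs $O(n^{ke/(e+1)+1})$ operations.

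(ii) Take a tree decomposition of width at most $w$ with $O(b)$ nodes and maximum degree three. Arrange that every table, including the indicator table of each policy, is attached to its own leaf. An edge of the tree splits the tables into two sets that share at most $w+1$ variables. Summing out the other variables on each side expresses the expected utility as an inner product in dimension at most $c^{w+1}$.

Check the neighbors with one change directly. If a neighbor changes $j\ge2$ policies, some edge has at most $2j/3$ of their leaves on each side. Otherwise we could orient every edge toward a side with more than $2j/3$ of them. A sink of this orientation could not be a leaf, and its at most three branches would each hold fewer than $j/3$ of the changed policies, which is impossible.

It therefore suffices to consider each edge and each pair $i,i'\le2k/3$ with $i+i'\le k$. List the vectors obtained with $i$ changes on one side and with $i'$ changes on the other, at a cost of $O(b)$ each, and apply (8). Here $e\ge2$, so $2/3\le e/(e+1)$. Since $n\le b$, for small $\zeta$ each edge costs $O(n^{ke/(e+1)}b)$ operations. □

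## 7. Conclusion

Bounding treewidth and cardinality makes it possible to save a fraction of the exponent of $k$-local search. We showed that, under SETH, this fraction tends to zero as the cardinality grows, even on chains and however large the fixed search width $k$ is. The same holds for binary variables as the treewidth grows. In particular, the hypothesis implies that no exact pruning method gives a square-root speedup, or any other fixed-power speedup, on all of these classes.

Two questions remain open. We have not determined the rate at which the saving vanishes: our algorithm saves a fraction of about $2/c$ on chains, while the lower bound shows only that the best fraction tends to zero. We also do not know whether the $K^{\log^*n}$ states of Theorem 3 can be replaced by a constant. A linear packing with the size bound of Lemma 1, efficiently constructible and decodable, would suffice.

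## References

[1] P.K. Agarwal, J. Erickson, Geometric range searching and its relatives, Contemp. Math. 223 (1999) 1–56.

[2] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, Math. Ann. 296 (1993) 625–635.

[3] E. Bayer-Fluckiger, Upper bounds for Euclidean minima of algebraic number fields, J. Number Theory 121 (2006) 305–323.

[4] L. Chen, On the hardness of approximate and exact (bichromatic) maximum inner product, Theory Comput. 16 (4) (2020) 1–50.

[5] V. Guruswami, Constructions of codes from number fields, IEEE Trans. Inf. Theory 49 (2003) 594–603.

[6] E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, J. ACM 21 (1974) 277–292.

[7] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. Syst. Sci. 62 (2001) 367–375.

[8] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001) 512–530.

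[9] S.L. Lauritzen, D. Nilsson, Representing and solving decision problems with limited information, Manag. Sci. 47 (2001) 1235–1251.

[10] J. Matoušek, Reporting points in halfspaces, Comput. Geom. 2 (1992) 169–186.

[11] D.D. Mauá, F.G. Cozman, Fast local search methods for solving limited memory influence diagrams, Int. J. Approx. Reason. 68 (2016) 230–245.

[12] D.D. Mauá, C.P. de Campos, M. Zaffalon, Solving limited memory influence diagrams, J. Artif. Intell. Res. 44 (2012) 97–140.

[13] D.D. Mauá, C.P. de Campos, M. Zaffalon, On the complexity of solving polytree-shaped limited memory influence diagrams with binary variables, Artif. Intell. 205 (2013) 30–38.

[14] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, in: Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms (SODA), 2010, pp. 1065–1075.

[15] B. Saha, Y. Xu, C. Ye, Furthest pair requires quadratic time in superconstant dimension under SETH, preprint, 2026.

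[16] M.A. Tsfasman, S.G. Vlăduţ, Infinite global fields and the generalized Brauer–Siegel theorem, Mosc. Math. J. 2 (2002) 329–402.

[17] R. Williams, On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity, in: Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms (SODA), 2018, pp. 1207–1215.
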